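# On the acceleration of monotone multisplitting iteration methods by negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much negative weights can accelerate a nonstationary multisplitting iteration that must still converge monotonically from both sides. All processors use the Jacobi splitting and perform at most $m$ local iterations, and the weighting matrices are real and diagonal. For the finite difference Dirichlet Laplacian with mesh size $h$ on a bounded convex domain in $\mathbb R^d$, the best asymptotic convergence rate is $(1+o(1))m^2/d$ times the Jacobi rate as $m\to\infty$ and $mh\to0$. Nonnegative weights give only the factor $m$. For nearest neighbour diffusion matrices with arbitrary coefficients in $[1,\Lambda]$, a factor $cm^{1+\alpha}$ is attained in the limit where the Jacobi spectral radius tends to one. Here $c,\alpha>0$ depend only on $d$ and $\Lambda$.

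*MSC:* 65F10; 65N22; 60J10

*Keywords:* Matrix multisplitting; Nonstationary iteration; Negative weights; Monotone convergence

## 1. Introduction

A multisplitting method [11] for the nonsingular linear system $Au=b$ combines several splittings $A=B_k-C_k$ by means of diagonal weighting matrices $E_k$ with $\sum_kE_k=I$. In the nonstationary method of Bru et al. [4], processor $k$ applies the map $F_k(u)=B_k^{-1}(C_ku+b)$ a number $\mu_k$ of times before the results are combined:

$$u^{p+1}=\sum_kE_kF_k^{\mu_k}(u^p)=Hu^p+Rb,\qquad H=I-RA.\tag{1}$$

Bai [1] developed two separate theories for this iteration. For positive definite matrices he gave convergence conditions that allow negative entries in the $E_k$. For monotone matrices, weak regular splittings and nonnegative weights, he proved that a subsolution and a supersolution generate monotone sequences enclosing the solution. Taken together, the two theories raise a question. *Can negative weights make the iteration substantially faster without destroying the monotone enclosure, and by how much?*

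We study this question when all processors use the Jacobi splitting and $\mu_k\le m$. With nonnegative weights, one step of (1) is then worth at most $m$ Jacobi steps. Chebyshev acceleration [8] makes it worth about $m^2$ steps, but in general loses the enclosure.

The closest earlier work concerns explicit time stepping and network averaging. Meyer et al. [9] used Legendre polynomials to obtain nonnegative stencils with time steps quadratic in the degree. O'Sullivan [12] and Skaras et al. [14] studied this property for Gegenbauer polynomials, the latter with Dirichlet boundary conditions. Berthier et al. [2] accelerated averaging by Jacobi polynomials. Berthier and Li [3] found the scaling limits of the resulting lattice stencils in a weak and an $\ell^2$ sense, which does not control the signs of the entries. To our knowledge, neither the optimal nonnegative acceleration for $d\ge2$ nor a superlinear one valid for all uniformly elliptic coefficients has been established.

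Section 2 defines the method and its gain over the Jacobi iteration. In Section 3 we prove that, for the Laplacian on a bounded convex domain, the best gain over all monotone choices of diagonal weights is asymptotic to $m^2/d$ as $m\to\infty$ and $mh\to0$. Relative to Chebyshev acceleration, the enclosure therefore costs a factor equal to the dimension. In Section 4 we show that a gain of order $m^{1+\alpha}$ remains possible, as the Jacobi spectral radius tends to one, for uniformly elliptic coefficients without any regularity.

## 2. The monotone multisplitting iteration methods

Matrix and vector inequalities are entrywise. Let $B=\operatorname{diag}(A)$ have a positive diagonal, and assume that $T=I-B^{-1}A\ge0$ and $0<\rho(T)<1$. Put $F(u)=Tu+B^{-1}b$.

**Method 2.1.** Choose real diagonal matrices $E_0,\dots,E_m$ with sum $I$, and iterate

$$u^{p+1}=\sum_{k=0}^mE_kF^k(u^p),\qquad p=0,1,2,\dots.$$

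The term $k=0$ simply reuses $u^p$. For a polynomial $f$ with $f(1)=1$, write

$$f^\sharp(z)=\frac{1-f(z)}{1-z},\qquad\text{so that}\quad f^\sharp(1)=f'(1),\quad (fg)^\sharp=f^\sharp+fg^\sharp .$$

Choosing the weights amounts to choosing, for each row index $x$, a polynomial $f_x(z)=\sum_k(E_k)_{xx}z^k$ of degree at most $m$ with $f_x(1)=1$. Row $x$ of $H$ is row $x$ of $f_x(T)$, and row $x$ of $RB$ is row $x$ of $f_x^\sharp(T)$.

We call the method *monotone* if $H\ge0$, $R\ge0$ and $\rho(H)<1$. Since $u^{p+1}-u^p=H^pR(b-Au^0)$, starting vectors with $Au^0\le b\le Av^0$ then give

$$u^p\uparrow A^{-1}b,\qquad v^p\downarrow A^{-1}b,$$

as in [1, Theorem 4.1]. The *optimal gain* is

$$G_m(A)=\sup\frac{\log\rho(H)}{\log\rho(T)},$$

the supremum being over all monotone choices of the weights.

For $H\ge0$ we use two standard facts. If $Hv\le\kappa v$ with $v>0$, then $\rho(H)\le\kappa$. If $Hv\ge\kappa v$ with $0\ne v\ge0$, then $\rho(H)\ge\kappa$. Applied to a Perron vector of $T$, the second fact shows that nonnegative weights have gain at most $m$. The choice $E_m=I$ attains this value.

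**Lemma 2.1.** *Let $H\ge0$, and let $\phi,\psi>0$ satisfy $H\phi\le\phi$ and $H\psi\le\psi$. Suppose that for each $x$ either $(H\phi)(x)\le\kappa_1\phi(x)$ or $(H\psi)(x)\le\kappa_2\psi(x)$, where $\kappa_1,\kappa_2>0$. Then $\rho(H)\le\max\{\kappa_1^{1-\eta},\kappa_2^\eta\}$ for $0<\eta<1$.*

**Proof.** Hölder's inequality gives $H(\phi^{1-\eta}\psi^\eta)\le(H\phi)^{1-\eta}(H\psi)^\eta$, with entrywise products and powers. Apply the first fact above. □

We now describe the matrices to be studied. Give the nearest neighbour edges of $\mathbb Z^d$ coefficients $c_{xy}=c_{yx}\in[1,\Lambda]$, and set $c_{xy}=0$ for other pairs. Put

$$\pi(x)=\sum_yc_{xy},\qquad J(x,y)=c_{xy}/\pi(x).$$

For a finite connected set $V\subset\mathbb Z^d$, the *diffusion matrix* on $V$ has entries $A_{xx}=\pi(x)$ and $A_{xy}=-c_{xy}$ for $x\neq y$. Its Jacobi matrix $T$ is the restriction of $J$ to $V$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\ell(x)$ for the $\ell^1$ distance from $x$ to $\mathbb Z^d\setminus V$.

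A polynomial $f$ is *admissible* if $f(1)=1$, $f(J)\ge0$ and $f^\sharp(J)\ge0$. Products and convex combinations of admissible polynomials are admissible.

A path of length at most $\ell(x)$ starting at $x$ can leave $V$ only at its last step. Hence, if $\deg f\le\ell(x)$, row $x$ of $f(T)$ is the restriction to $V$ of row $x$ of $f(J)$. In particular, an admissible $f_x$ of degree at most $\ell(x)$ gives nonnegative rows of $H$ and $R$.

## 3. Acceleration theory for the discrete Laplacian

In this section all edge coefficients equal one. Let $\Omega\subset\mathbb R^d$ be a bounded open convex set containing $0$, with inradius $r$. Let $V_h$ be the connected component of $0$ in $\mathbb Z^d\cap h^{-1}\Omega$, and let $A_h$ be the diffusion matrix on $V_h$.

The operator $J$ is a convolution with symbol $\hat J(\xi)=d^{-1}\sum_j\cos\xi_j$. For a polynomial $f$, put $f[x]=f(J)(0,x)$. Then

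$$\sum_xf[x]e^{i\xi\cdot x}=f(\hat J(\xi)),\qquad \xi\in\mathbb C^d.\tag{2}$$

If $f$ is admissible, then $f[\cdot]$ is the law of a symmetric random vector $X$ with $|X|_1\le\deg f$. By (2), its covariance matrix is $f'(1)I/d$, and $|f|\le1$ on $[-1,1]$. We may therefore define

$$\tau_d(m)=\max\{f'(1): f\text{ admissible},\ \deg f\le m\}.$$

For $\lambda\ge0$, let $g_{k,\lambda}$ be the Gegenbauer polynomials normalized by $g_{k,\lambda}(1)=1$. They satisfy $g_{0,\lambda}=1$, $g_{1,\lambda}=z$ and

$$(k+2\lambda)g_{k+1,\lambda}=2(k+\lambda)z\,g_{k,\lambda}-k\,g_{k-1,\lambda},\qquad g_{k,\lambda}'(1)=\frac{k(k+2\lambda)}{2\lambda+1}.\tag{3}$$

They are bounded by one on $[-1,1]$, and $\lambda=0$ gives the Chebyshev polynomials. We abbreviate $g_k=g_{k,d-1}$. The following lemma is a direct consequence of classical results.

**Lemma 3.1.** *The polynomial $g_{k,\lambda}^\sharp$ is a nonnegative combination of $g_{0,\lambda},\dots,g_{k-1,\lambda}$. Moreover, every $g_k$ is admissible.*

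**Proof.** By (3), the differences $e_k=g_{k+1,\lambda}^\sharp-g_{k,\lambda}^\sharp$ satisfy $e_0=1$ and

$$(k+2\lambda)e_k=2(k+\lambda)g_{k,\lambda}+ke_{k-1}.$$

This proves the first assertion.

By Schoenberg's theorem [13], $g_k(\langle\cdot,\cdot\rangle)$ is a positive semidefinite kernel on the unit sphere of $\mathbb R^{2d}$. The unit vectors $\iota(\xi)=d^{-1/2}(\cos\xi_j,\sin\xi_j)_{j\le d}$ satisfy $\langle\iota(\xi),\iota(\xi')\rangle=\hat J(\xi-\xi')$. Thus $g_k(\hat J)$ is a positive definite function on the torus, and its Fourier coefficients $g_k[x]$ are nonnegative. The first assertion now gives $g_k^\sharp[x]\ge0$. □

Lemma 3.1 and Markov's inequality for polynomials give

$$m^2/(2d-1)\le\tau_d(m)\le m^2.\tag{4}$$

To handle the boundary we lower the degree row by row, in the manner of the walk on spheres [10]. This is where non-scalar weights are used.

**Theorem 3.1.** *For $A=A_h$ and $m\ge1$, Method 2.1 with $f_x=g_{\min\{m,\ell(x)\}}$ is monotone, and*

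$$\rho(H)\le1-\frac1{8d(2d-1)}\min\Big\{\frac14,\Big(\frac{mh}{r+h}\Big)^2\Big\}.$$

**Proof.** Lemma 3.1 gives $H\ge0$ and $R\ge0$. Let $\sigma$ be the support function of $h^{-1}\Omega$, and set

$$\delta(y)=1+\min_{|a|=1}(\sigma(a)-a\cdot y).$$

This function is 1-Lipschitz. On $V_h$ it equals one plus the distance to the boundary of $h^{-1}\Omega$, so

$$1\le\delta(x)\le\min\{2\ell(x),\,1+r/h\}.\tag{5}$$

Let $f$ be admissible with $\deg f\le\ell(x)$, and let $X$ have law $f[\cdot]$. The point $x+X$ lies in $V_h$ or is adjacent to it. If $a$ attains the minimum defining $\delta(x)$, it follows that

$$0\le\delta(x+X)\le\delta(x)(1+Z),\qquad Z=-a\cdot X/\delta(x).$$

Since $Z$ is symmetric, we have $|Z|\le1$ and $\mathbb E\sqrt{1+Z}\le1-\mathbb EZ^2/8$. For the vector $\psi=\sqrt\delta$ on $V_h$ this yields

$$(f(T)\psi)(x)\le\Big(1-\frac{f'(1)}{8d\,\delta(x)^2}\Big)\psi(x).\tag{6}$$

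Now use (5) and $g_k'(1)\ge k^2/(2d-1)$. □

One step of this method costs $m$ Jacobi sweeps. Indeed, one runs recurrence (3) on vectors, with multiplication by $z$ replaced by $F$, and keeps component $x$ from stage $\min\{m,\ell(x)\}$. With $m=\lceil(r+h)/(2h)\rceil$, the error in the norm $\max_x|u(x)|/\psi(x)$ is reduced by a factor $\varepsilon$ in $O(h^{-1}\log\varepsilon^{-1})$ sweeps. The Jacobi iteration needs on the order of $h^{-2}\log\varepsilon^{-1}$ sweeps.

The next two theorems determine the optimal gain.

**Theorem 3.2.** *For $m\ge1$, we have $G_m(A_h)/\tau_d(m)\to1$ as $mh\to0$.*

**Proof.** Write $\rho=\rho(T)$ and $\tau=\tau_d(m)$, and let $\beta$ be the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. We use the classical relation

$$1-\rho=(1+o(1))\,\beta h^2/(2d).\tag{7}$$

Its upper bound follows by inserting $C_c^\infty(\Omega)$ functions in the Rayleigh quotient. Its lower bound follows by applying $T$ to the positive eigenfunction of a slightly dilated domain.

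*Lower bound for the gain.* Let $f$ attain $\tau$. Take $f_x=f$ if $\ell(x)\ge m$, and $f_x=g_{\ell(x)}$ otherwise. Then $H,R\ge0$. The Perron vector $\phi>0$ of $T$ satisfies $(H\phi)(x)=f_x(\rho)\phi(x)\le\phi(x)$. By (5) and (6), $H\psi\le\psi$, and the rows with $\ell(x)<m$ contract $\psi$ by the factor $\kappa_2=1-1/(32d(2d-1))$.

Markov's inequality gives $|f''|\le m^4$ on $[-1,1]$. Hence, by (4) and (7),

$$f(\rho)=1-(1+o(1))\tau(1-\rho)\to1.$$

For fixed $\eta\in(0,1)$ and small $mh$, Lemma 2.1 gives $\rho(H)\le f(\rho)^{1-\eta}<1$. The gain is thus at least $(1-\eta-o(1))\tau$.

*Upper bound for the gain.* Fix $\beta''>\beta$. Choose a smooth domain $\Omega'\Subset\Omega$ with first eigenvalue $\beta'<\beta''$ and positive eigenfunction $\varphi$. Extend $\varphi$ smoothly across $\partial\Omega'$, where $\nabla\varphi\ne0$ by Hopf's lemma. For small $\eta>0$, the function $w=\varphi+\eta\varphi^2$ satisfies

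$$\Delta w+\beta''w=(\beta''-\beta')\varphi+\eta(\beta''-2\beta')\varphi^2+2\eta|\nabla\varphi|^2>0\quad\text{on }\overline{\Omega'}.$$

Also $w\le0$ on $U\setminus\Omega'$ for some neighbourhood $U\Subset\Omega$ of $\overline{\Omega'}$. Put $v(x)=w(hx)$ if $hx\in\Omega'$, and $v(x)=0$ otherwise.

Consider any monotone choice of weights. If $mh$ is small and $hx\in\Omega'$, all lattice points within distance $m$ of $x$ belong to $V_h\cap h^{-1}U$. The nonnegativity of row $x$ of $H$ and $R$ then says exactly that $f_x$ is admissible. Let $X$ have law $f_x[\cdot]$. Since $\mathbb E|X|^3\le mf_x'(1)$, Taylor's formula gives, for small $mh$,

$$(Hv)(x)\ge\mathbb E\,w(hx+hX)\ge v(x)+\frac{f_x'(1)h^2}{2d}\big(\Delta w(hx)-Cmh\big)\ge\Big(1-\frac{\tau\beta''h^2}{2d}\Big)v(x),$$

where $C$ depends only on $w$ and $d$. In the other rows, $(Hv)(x)\ge0=v(x)$. Therefore $\rho(H)\ge1-\tau\beta''h^2/(2d)$. Use (7) and let $\beta''\downarrow\beta$. □

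**Theorem 3.3.** *For every $d\ge1$, $\tau_d(m)/m^2\to1/d$ as $m\to\infty$. Consequently,*

$$G_m(A_h)=(1+o(1))\,\frac{m^2}{d}\qquad\text{as }m\to\infty\text{ and }mh\to0.$$

**Proof.** For $\theta\in\mathbb R^d$, define $\omega(\theta)\ge0$ by $\cosh\omega(\theta)=d^{-1}\sum_j\cosh\theta_j$. This function is positive and smooth away from $0$, and

$$\omega(\theta)=|\theta|/\sqrt d+o(|\theta|)\quad(\theta\to0),\qquad\omega(\theta)\ge\max_j|\theta_j|-\log(2d).\tag{8}$$

Let $\deg f\le n$ and $|f|\le C$ on $[-1,1]$. Bernstein's inequality states that $|f(z)|\le Ce^{nt}$ whenever $|z-1|+|z+1|\le2\cosh t$ with $t\ge0$. By convexity of $|z-1|+|z+1|$, this applies to $z=\hat J(\xi-i\theta)$ with $\xi$ real and $t=\omega(\theta)$. Taking Fourier coefficients in (2), we obtain

$$|f[x]|\le C\exp(n\omega(\theta)-\theta\cdot x).\tag{9}$$

*Step 1: the upper bound.* Let $\Phi(t)$ be the mean of $e^{ta_1}$ over unit vectors $a\in\mathbb R^d$. It is a convex function of $t^2$, and $\log\Phi(t)\sim t$ as $t\to\infty$. Let $f$ attain $\tau_d(m)$, and let $X$ have law $f[\cdot]$, so that $\mathbb E|X|^2=\tau_d(m)$. The inequalities of Jensen and Bernstein give

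$$\Phi\big(s\sqrt{\tau_d(m)}\big)\le\mathbb E\,\Phi(s|X|)\le\max_{|\theta|=s}f(\cosh\omega(\theta))\le\max_{|\theta|=s}e^{m\omega(\theta)}.$$

Take logarithms and divide by $sm$. Letting $m\to\infty$ and then $s\downarrow0$ yields $\limsup\tau_d(m)/m^2\le1/d$.

For $d=1$ the lower bound is (4), so assume $d\ge2$. The polynomial $g_{k,(d-1)/2}$ has the required derivative at $1$, but need not be admissible. We shall make it admissible at a small cost in degree.

*Step 2: scaling limits.* For fixed $\lambda>0$ we use the following classical estimates [15, Chapters 7 and 8]:

- $g_{n,\lambda}(\cos(t/n))\to j_\lambda(t):={}_0F_1(\lambda+\frac12;-t^2/4)$, locally uniformly in $t$;
- $|g_{n,\lambda}(\cos t)|\le C(1+n|\sin t|)^{-\lambda}$;
- $n^{-1}\log g_{n,\lambda}(\cosh t)\to t$ for $t>0$.

Say that polynomials $w_k$ have *profile* $\mu$, a finite nonnegative measure on $\mathbb R^d$, if they are uniformly bounded on $[-1,1]$ and $w_k(\hat J(\xi/k))\to\hat\mu(\xi)$ for $\xi\ne0$.

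If $n/k\to a>0$, then $g_{n,\lambda}(\hat J(\xi/k))\to j_\lambda(a|\xi|/\sqrt d)$. The standard formulas for radial Fourier transforms identify two profiles (compare [3]). For $\lambda=(d-1)/2$, the profile is the uniform distribution on the sphere of radius $a/\sqrt d$. For $\lambda=d-1$, it is the probability distribution on the ball of that radius with density proportional to $(a^2/d-|y|^2)^{(d-3)/2}$.

In both cases $k^{-2}g_{n,\lambda}^\sharp$ also has a profile. It is uniformly bounded by Lemma 3.1 and (3), and its scaled symbol tends to $2d(1-\hat\mu(\xi))/|\xi|^2$. This is the Fourier transform of $2dW$, where

$$W(y)=\frac1{|S^{d-1}|}\int_{|y|}^\infty t^{1-d}\mu\{y':|y'|>t\}\,dt,$$

because $W$ is integrable and $-\Delta W=\delta_0-\mu$. The support of this profile is the whole closed ball of radius $a/\sqrt d$.

Now fix $0<\varepsilon<1$ and define the admissible polynomials

$$s_k(z)=\tfrac12(1+z)\,g_{\lfloor\varepsilon k\rfloor}(z)^4 .$$

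Let $S$ be the inverse Fourier transform of $j_{d-1}(\varepsilon|\xi|/\sqrt d)^4$. If $w_k$ has profile $\mu$ and $x_k/k\to y$, then

$$k^d\,(s_kw_k)[x_k]\to(S*\mu)(y).\tag{10}$$

To see this, invert (2) and divide the torus into the points nearer to $0$ and those nearer to $(\pi,\dots,\pi)$. Rescale each part by $k$ about its centre. The quantity $(1-\hat J^2)^{1/2}$ is at least a constant times the distance to these two points. Both rescaled integrands are therefore dominated by the integrable function $C(1+|\xi|)^{-4(d-1)}$. The first integral tends to $(S*\mu)(y)$. The second tends to zero because of the factor $1+z$.

The function $S$ is continuous and $S(0)>0$. Taking $w_k=1$ in (10) shows that $S\ge0$.

*Step 3: positivity at every lattice point.* Put $a=1+5\varepsilon$. Suppose that $u_k$ and $v_k$ have profiles $\mu$ and $\nu$, and that

- $\deg u_k\le k$ and $v_k[\cdot]\ge0$;
- the support of $\nu$ is the closed ball of radius $a/\sqrt d$;
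- $k^{-1}\log v_k(\cosh t)\to at$ for all $t>0$.

We claim that $(s_k(u_k+v_k))[\cdot]\ge0$ for all large $k$.

Otherwise there are points $x_k$, along a subsequence, at which the value is negative. Since $(s_kv_k)[\cdot]\ge0$, we have $|x_k|_1\le\deg(s_ku_k)\le(a-\varepsilon)k+1$. We may thus assume that $x_k/k\to y$ with $|y|_1\le a-\varepsilon$. If $|y|\le a/\sqrt d$, then $(S*\nu)(y)>0$ and $(S*\mu)(y)\ge0$, which contradicts (10).

Suppose that $|y|>a/\sqrt d$. By (8), the function $\theta\cdot y-a\omega(\theta)$ takes positive values and tends to $-\infty$ at infinity. It has a maximizer $\theta\ne0$, and there $a\nabla\omega(\theta)=y$. Following the usual tilting argument of large deviation theory, let $Y_k$ have the law

$$\Pr(Y_k=x)=\frac{v_k[x]e^{\theta\cdot x}}{v_k(\cosh\omega(\theta))}.$$

For small $\zeta\in\mathbb R^d$,

$$k^{-1}\log\mathbb Ee^{\zeta\cdot Y_k}\to a\omega(\theta+\zeta)-a\omega(\theta)=\zeta\cdot y+o(|\zeta|).$$

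Chernoff's inequality in each coordinate shows that $Y_k/k\to y$ in probability. Hence there are lattice points $x_k'$ with $x_k'/k\to y$ and $\Pr(Y_k=x_k')\ge ck^{-d}$. By (10), $k^ds_k[x_k-x_k']\to S(0)>0$. Consequently,

$$(s_kv_k)[x_k]\ge s_k[x_k-x_k']\,v_k[x_k']\ge\exp\big(k(a\omega(\theta)-\theta\cdot y+o(1))\big).$$

On the other hand, (9) gives

$$|(s_ku_k)[x_k]|\le\exp\big(k((a-\varepsilon)\omega(\theta)-\theta\cdot y+o(1))\big).$$

Since $\omega(\theta)>0$, the first quantity is eventually the larger. This contradiction proves the claim.

*Step 4: the lower bound.* Set

$$w_k=(1-\varepsilon)g_{k,(d-1)/2}+\varepsilon g_{\lfloor ak\rfloor},\qquad f=s_kw_k .$$

By Step 2, the claim applies to the two summands of $w_k$, and also to the two corresponding summands of $k^{-2}w_k^\sharp$. Since $f^\sharp=s_k^\sharp+s_kw_k^\sharp$, the polynomial $f$ is admissible for all large $k$. Finally,

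$$\deg f\le(1+9\varepsilon)k+1,\qquad f'(1)\ge(1-\varepsilon)k^2/d.$$

Take $k=\lfloor(m-1)/(1+9\varepsilon)\rfloor$, let $m\to\infty$, and then let $\varepsilon\downarrow0$. The assertion about $G_m(A_h)$ follows from Theorem 3.2. □

**Example 3.1.** Let $d=m=2$. If $f=a_0+a_1z+a_2z^2$ is admissible, then $a_1\ge0$ and $a_0+a_2/4\ge0$. With $f(1)=1$, this gives $f'(1)\le8/3$. Equality holds for $g_2=(4z^2-1)/3$. Thus, for the five-point Laplacian, the interior weights $-\frac13,0,\frac43$ are optimal as $h\to0$. They raise the gain of two local iterations from $2$ to $8/3$.

## 4. Acceleration theory for variable coefficients

For variable coefficients the Fourier representation (2) is not available. We instead introduce one small negative weight at each of many length scales.

**Theorem 4.1.** *Let $d\ge1$ and $\Lambda\ge1$. There are constants $c,\alpha>0$ and polynomials $f_m$, depending only on $d$ and $\Lambda$, such that*

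$$\deg f_m\le m,\qquad f_m'(1)\ge cm^{1+\alpha}\qquad(m\ge1),$$

*and $f_m$ is admissible for every choice of edge coefficients in $[1,\Lambda]$. For each fixed $m$, and along any sequence of diffusion matrices with such coefficients for which $\rho(T)\to1$,*

$$\liminf G_m(A)\ge cm^{1+\alpha}.$$

**Proof.** The constants $c,C,C_1$ below depend only on $d$ and $\Lambda$. The operator $P=(I+J)/2$ is self-adjoint on $\ell^2(\pi)$, with spectrum in $[0,1]$. Delmotte's Gaussian estimates [7] imply, for integers $n\ge1$,

$$P^n(x,x)\le Cn^{-d/2},\qquad P^n(x,y)\ge cn^{-d/2}\quad\text{if }|x-y|_1\le\sqrt n.\tag{11}$$

By the first estimate, the spectral measure of $P$ at any point gives mass at most $Cs^{d/2}$ to $[1-s,1]$. Dyadic summation and the Cauchy–Schwarz inequality then show that, for $t\ge1$,

$$|w(z)|\le(1+t(1-z))^{-d}\ \text{ on }[0,1]\quad\Longrightarrow\quad|w(P)(x,y)|\le Ct^{-d/2}.\tag{12}$$

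Let $M=2^L$ with $L\ge4$, and let $0<\varepsilon\le1/16$. We shall first choose $M$ large and then $\varepsilon$ small. Define

$$\Gamma(z)=\frac{z^M-\varepsilon z}{1-\varepsilon},\qquad\gamma=\Gamma'(1)=\frac{M-\varepsilon}{1-\varepsilon}\in(M,2M).$$

For $n=jL+i$ with $0\le i<L$, put

$$q_n=(\Gamma^{\circ j})^{2^i},\qquad t_n=q_n'(1)=2^i\gamma^j,\qquad Q_n=q_n(P),$$

where $\Gamma^{\circ j}$ is the $j$-fold composition. Then $\deg q_n=2^n$ and $2\le t_{n+1}/t_n\le4$. The main task is to prove that

$$Q_{jL}^M\ge2\varepsilon Q_{jL}\ge0\qquad(j\ge0).\tag{13}$$

*Step 1: scalar estimates.* The weighted arithmetic–geometric mean inequality gives $\Gamma(z)\le z^\gamma$ for $z\ge0$. Together with the definition of $q_n$, this yields

$$1\le q_n(z)\le z^{t_n},\qquad q_{n+1}(z)\le\frac{q_n(z)^2}{1-\varepsilon}\qquad(z\ge1).\tag{14}$$

Let $\Psi(s)=(1+s/(2d))^{-2d}$, and assume $6\varepsilon\le(2M)^{-2d}$. We claim that for $z\in[0,1]$ and $s=t_n(1-z)$,

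$$|q_n(z)|\le\Psi(s),\qquad|q_n(z)-z^{t_n}|\le K_M\,\varepsilon s^2,\tag{15}$$

where $K_M$ depends only on $M$.

The map $\Gamma$ sends $[-2\varepsilon,1]$ into itself. On that interval, $|\Gamma'|\le\gamma$ and $|\Gamma(z)|\le\max\{|z|^\gamma,6\varepsilon|z|\}$. The first bound in (15) follows by induction from

$$z\le\Psi(1-z),\qquad\Psi(s)^\kappa\le\Psi(\kappa s)\quad(\kappa\ge1),\qquad6\varepsilon\Psi(s)\le\Psi(\gamma s).$$

For the second bound, note that $\Gamma(z)-z^\gamma$ has a double zero at $1$, and its second derivative on $[0,1]$ is bounded by $K_M\varepsilon$. Hence $e_j=|\Gamma^{\circ j}(z)-z^{\gamma^j}|$ satisfies $e_0=0$ and

$$e_{j+1}\le\gamma e_j+K_M\varepsilon\gamma^{2j}(1-z)^2.$$

It follows that $e_j\le K_M\varepsilon\gamma^{2j}(1-z)^2$. Raising to the power $2^i$ multiplies the error by at most $2^i$, which proves (15).

*Step 2: estimates near the diagonal.* Write $\{t\}=t-\lfloor t\rfloor$. For $t\ge1$ and $z\in[0,1]$ we have $0\le z^{\lfloor t\rfloor}-z^t\le\{t\}(1-z)$. Thus

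$$|q_n(z)-z^{\lfloor t_n\rfloor}|\le\min\big\{C\Psi(s),\ K_M\varepsilon s^2+s\{t_n\}/t_n\big\}.$$

Fix $M$ and let $\varepsilon\downarrow0$. Then $t_n\downarrow2^n$ for each $n$, while $\{t_n\}/t_n\le2^{-n}$, so $\sup_n\{t_n\}/t_n\to0$. Therefore $(1+s)^d|q_n(z)-z^{\lfloor t_n\rfloor}|\to0$ uniformly in $n$ and $z$. For $\varepsilon$ small enough in terms of $M,d,\Lambda$, estimates (11), (12) and (15) give

$$|Q_n(x,y)|\le Ct_n^{-d/2},\qquad Q_n(x,y)\ge ct_n^{-d/2}\quad\text{if }|x-y|_1\le\sqrt{t_n}.\tag{16}$$

It is essential that these constants do not depend on $M$.

If $Q_n\ge0$, then for every integer $N\ge1$,

$$(Q_n/2)^N(x,y)\ge e^{-C_1N}t_n^{-d/2}\qquad\text{if }|x-y|_1\le N\sqrt{t_n}/6.\tag{17}$$

Indeed, let $k=\lfloor\sqrt{t_n}\rfloor$. Join $x$ to $y$ by $N$ lattice jumps of length at most $k-2\lfloor k/3\rfloor$. Let each of the $N-1$ intermediate points vary over a ball of radius $\lfloor k/3\rfloor$, which contains at least $ct_n^{d/2}$ points. Applying (16) to each jump gives (17).

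*Step 3: the induction and an upper bound.* We prove (13) by induction on $j$, simultaneously for all choices of the coefficients. Assume it for all indices below $j$, and put $n=jL$. Then $Q_i\ge0$ for $i\le n$, and $Q_{i+1}\ge Q_i^2/2$ for $i<n$. Hence

$$Q_n\ge(Q_{n-l}/2)^{2^l}\qquad(0\le l\le n).\tag{18}$$

Fix $x,y$ and put $D=|x-y|_1$. We may assume $D\le2^n$, since otherwise $Q_n(x,y)=0$. The numbers $D_l=2^l\sqrt{t_{n-l}}$ satisfy $1\le D_{l+1}/D_l\le\sqrt2$ and $D_n=2^n$. Let $l$ be the largest index with $D_l\le D$, or $l=0$ if there is none. Then $D\le\sqrt2D_l$. We claim that

$$Q_n(x,y)\le Ct_n^{-d/2}\exp(-2^l/16).\tag{19}$$

For $l=0$ this is (16). For $l\ge1$ we combine Carne's Chebyshev expansion [5] with a smooth cutoff, as in [6]. Apply $Q_n\ge0$ to unit coefficients and evaluate the symbol at $(\vartheta,\dots,\vartheta)$. This shows that

$$q_n(\cos^2(\vartheta/2))=\sum_{k\in\mathbb Z}a_ke^{ik\vartheta},\qquad a_k=a_{-k}\ge0.$$

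Equivalently, $q_n(z)=\sum_ka_kg_{|k|,0}(2z-1)$. Put $\zeta=t_{n-l}^{-1/2}$. From (14) and $\cosh^2(\zeta/2)\le e^{\zeta^2/4}$ we get

$$\sum_ka_ke^{\zeta k}=q_n(\cosh^2(\zeta/2))\le\Big(\frac{e^{1/4}}{1-\varepsilon}\Big)^{2^l}\le\exp(3\cdot2^l/8).$$

Since $\zeta D\ge2^l$, it follows that $\sum_{|k|\ge D/2}a_k\le2\exp(-2^l/8)$.

Fix an even function $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Set

$$w(z)=\sum_ka_k(1-\chi(k/D))\,g_{|k|,0}(2z-1).$$

Then $|w|\le2\exp(-2^l/8)$ on $[0,1]$. Since $\deg(q_n-w)<D$, we also have $Q_n(x,y)=w(P)(x,y)$.

In the variable $\vartheta$, the function $q_n-w$ is the convolution of $q_n$ with $D\check\chi(D\,\cdot)$, where $\check\chi$ is the inverse Fourier transform of $\chi$. We have $t_n=D_0^2\le D^2$ and

$$1+t_n\sin^2\frac\vartheta2\le2\Big(1+t_n\sin^2\frac{\vartheta-u}2\Big)(1+t_nu^2).$$

Together with (15) and the rapid decay of $\check\chi$, this gives $|w(z)|\le C(1+t_n(1-z))^{-2d}$ on $[0,1]$. Take the geometric mean of the two bounds on $|w|$ and apply (12). This proves (19).

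*Step 4: closing the induction.* Put $l'=\max\{0,l-2L+7\}$ and $N=M2^{l'}$. Then $l'\le l$ and

$$\tfrac16N\sqrt{t_{n-l'}}=\tfrac16MD_{l'}\ge\tfrac162^{7/2}D_l\ge D,\qquad N\le M+2^{l+7}/M.$$

By (18), (17) and $t_{n-l'}\le t_n$,

$$Q_n^M(x,y)\ge(Q_{n-l'}/2)^N(x,y)\ge t_n^{-d/2}\exp\big(-C_1M-C_12^{l+7}/M\big).$$

Choose $M\ge2^{11}C_1$. Comparison with (19) gives $Q_n^M(x,y)\ge C^{-1}e^{-C_1M}Q_n(x,y)$. Now choose $\varepsilon$ so small that the earlier requirements hold and $2\varepsilon\le C^{-1}e^{-C_1M}$. Neither choice depends on $j$ or on the coefficients, so (13) is proved.

*Step 5: the gain.* The polynomial

$$\Gamma^\sharp(z)=1+\frac{z+\dots+z^{M-1}}{1-\varepsilon}$$

has nonnegative coefficients, and $(\Gamma\circ q)^\sharp=q^\sharp\cdot(\Gamma^\sharp\circ q)$. Thus (13) gives $q_{jL}^\sharp(P)\ge0$ by induction. For $M^j\le m<M^{j+1}$, the polynomial $f_m(z)=q_{jL}((1+z)/2)$ is therefore admissible, and

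$$f_m'(1)=\frac{\gamma^j}2\ge\frac{m^{1+\alpha}}{2\gamma},\qquad\alpha=\frac{\log\gamma}{\log M}-1>0.$$

Use $f_m$ in the rows with $\ell(x)\ge m$, and $z^m$ in the other rows. Then $H,R\ge0$. All row sums of $H$ are at most one, and those with $\ell(x)<m$ are at most $1-(2d\Lambda)^{-m}$. Apply Lemma 2.1 with the Perron vector of $T$ and with $\psi\equiv1$. For fixed $\eta\in(0,1)$ and $\rho(T)$ close to one, it gives

$$\rho(H)\le f_m(\rho(T))^{1-\eta}<1.$$

Hence $\liminf G_m(A)\ge(1-\eta)f_m'(1)$. Let $\eta\downarrow0$. □

The following example shows that some hypothesis on the graph of $A$ is needed for a superlinear gain.

**Example 4.1.** Let $J$ be the simple random walk matrix of a finite $r$-regular graph with $r\ge3$ and girth greater than $2m$. Let $A=I-\rho J$ with $0<\rho<1$. For $k\le m$, averaging over the sphere of radius $k$ is the operator $\sigma_k(J)$, where

$$\sigma_0=1,\qquad\sigma_1=z,\qquad(r-1)\sigma_{k+1}=rz\sigma_k-\sigma_{k-1}.$$

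For $z\ge1$ and $Y=z^{r/(r-2)}$, the arithmetic–geometric mean inequality gives $rz\le(r-1)Y+Y^{-1}$. By induction, $1\le\sigma_{k+1}(z)/\sigma_k(z)\le Y$.

If $H\ge0$, then $f_x(\rho z)=\sum_{k\le m}a_k\sigma_k(z)$ with all $a_k\ge0$. Setting $z=1/\rho$ shows that the row sum $\sum_ka_k$ is at least $\rho^{mr/(r-2)}$. Hence $G_m(A)\le mr/(r-2)$.

## 5. Conclusion and remarks

For Jacobi multisplittings of the Laplacian on a bounded convex domain, negative weights raise the best monotone gain from $m$ to $(1+o(1))m^2/d$ as $m\to\infty$ and $mh\to0$. For arbitrary uniformly elliptic coefficients, they give a gain of at least $cm^{1+\alpha}$ in the limit $\rho(T)\to1$.

The method of Theorem 3.1 is explicit and needs only a three-term recurrence. The other two constructions are of a theoretical nature. The proof of Theorem 3.3 gives no bound on the degree at which its polynomials become admissible. The exponent $\alpha$ obtained in Theorem 4.1 is very small, and we make no claim about its best value. All enclosure statements refer to exact arithmetic.
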